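# A short proof of the minimax rate of testing for additivity in nonparametric regression on a regular grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests for additivity in multiple nonparametric regression on a regular dyadic grid, with Gaussian noise of known level. Under the alternative, the interaction is bounded away from zero in $L^2([0,1]^d)$ and lies in a Besov ball $B^s_{p,q}(M)$ with $1\le p,q\le\infty$ and $s>\max(d/p,d/4)$. We give a short proof of the minimax testing rate stated by Abramovich, De Feis and Sapatinas (2009), including the spatially inhomogeneous case $p<2$. Their wavelet thresholding statistic is replaced by sums of fourth powers of ordinary analysis of variance residuals. The same argument yields their adaptive rate, uniformly when $s$ and $M$ are bounded and $s-d/p$ is bounded away from zero.

**Keywords** Additive models · Analysis of variance · Besov spaces · Minimax testing · Nonparametric regression

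## 1 Introduction

Suppose that we observe

$$y_i=f(\mathbf x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. The design points $\mathbf x_i$ run through the grid $\{0,2^{-J},\dots,1-2^{-J}\}^d$, so that $n=2^{dJ}$, and $d\ge2$ is fixed.

If $f$ is a sum of univariate functions, it can be estimated at the univariate rate (Stone 1985), and it is natural to check this structure before relying on it. Tests for this purpose include those of Tukey (1949), Barry (1993) and Eubank et al. (1995). Minimax results for related structural hypotheses can be found in Härdle et al. (2001), Comminges and Dalalyan (2013) and Aston et al. (2019).

To formulate the problem, write

$$f(\mathbf x)=\mu+\sum_{l=1}^d f_l(x_l)+f_0(\mathbf x),\tag{2}$$

where the main effects $f_l$ are square integrable with integral zero and the interaction $f_0$ satisfies

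$$\int_{[0,1]^{d-1}}f_0(\mathbf x)\prod_{l'\ne l}\mathrm dx_{l'}=0,\qquad l=1,\dots,d.\tag{3}$$

Thus $f_0$ is orthogonal to every additive function. No smoothness of the main effects is assumed. The hypotheses are

$$H_0:f_0\equiv0\qquad\text{and}\qquad H_1:f_0\in\mathcal F(\rho)=\{f_0\in B^s_{p,q}(M):\ (3)\text{ holds},\ \|f_0\|_2\ge\rho\}.\tag{4}$$

Abramovich et al. (2009) gave the smallest order of $\rho$ at which these hypotheses can be distinguished. The delicate case is $p<2$, where the interaction may be concentrated on a small set. For univariate signal detection, this case was solved by Lepski and Spokoiny (1999) using pointwise adaptive estimation, and by Spokoiny (1996) using wavelet thresholding; see also Ingster and Suslina (2000). The argument of Abramovich et al. follows the second route. It invokes Spokoiny's moment bounds for thresholded squares, multivariate versions of the Johnstone and Silverman (2005) bounds for discrete wavelet coefficients, and a normal approximation under the alternative. For adaptation it also uses extreme value theory for dependent sequences.

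The proof given here needs none of these. We average the data over dyadic cubes, remove the main effects from the resulting table, and add up the *fourth* powers of the residuals. For a standard normal $\xi$,

$$\mathbb E(\zeta+\xi)^4-3=6\zeta^2+\zeta^4,$$

so one polynomial statistic responds both to many small means and to a few large ones. To recover $\|f_0\|_2$, we subdivide the cubes on which the signal is not close to a polynomial. The Besov condition says that there are few such cubes, and the Cauchy–Schwarz inequality bounds their contribution by the fourth powers. The only external results used for the minimax rate are Jackson's inequality and the Gaussian Poincaré inequality. The adaptive result also uses the Berry–Esseen theorem.

Several ingredients come from earlier work. That cell averages suffice for testing against homogeneous alternatives of any smoothness is due to Ingster (1993, 2000), as is the combination of dyadic levels through a Berry–Esseen bound; see also Fromont and Laurent (2006) and Arias-Castro et al. (2018). Tests based on $\ell_4$ and other norms are studied in Ingster and Suslina (2003, Sect. 3.1). Their simultaneous sensitivity to the Euclidean norm is established in Kock and Preinerstorfer (2023), and Lemma 1(ii) below is a version of that fact for residuals. The kurtosis of wavelet coefficients has also been used as a detector (Jin et al. 2005). Adaptive subdivision goes back to Birman and Solomjak (1967), and the lower bound uses Ingster's second moment method. What we add is the observation that fourth powers and subdivision together give the exact rate for $p<2$, directly in the sampled model.

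Section 2 states the minimax rate and introduces the notation. Section 3 presents the tests and explains how Theorems 2 and 3 differ from their counterparts in Abramovich et al. (2009). Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Nonparametric hypothesis testing

A test $\phi$ is a $\{0,1\}$-valued statistic, where the value 1 means rejection of $H_0$. Its error probabilities are

$$\alpha(\phi)=\sup_{f:\,f_0\equiv0}\mathbb P_f(\phi=1),\qquad \beta(\phi,\rho)=\sup_{f:\,f_0\in\mathcal F(\rho)}\mathbb P_f(\phi=0).$$

**Definition 1** We call $\rho_n\to0$ the *minimax rate of testing* if

(i) $\inf_\phi\{\alpha(\phi)+\beta(\phi,\rho_n')\}\to1$ for every positive sequence $\rho_n'=o(\rho_n)$;

(ii) for all $\alpha,\beta\in(0,1)$, there are $c>0$ and tests $\phi_n$ with $\limsup\alpha(\phi_n)\le\alpha$ and $\limsup\beta(\phi_n,c\rho_n)\le\beta$.

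Throughout, $\theta=(s,p,q,M)$ satisfies

$$1\le p,q\le\infty,\qquad s>d/p,\qquad s>d/4,\qquad M>0,\tag{5}$$

and we put

$$p'=\min(p,2),\qquad s'=s+\frac d2-\frac d{p'},\qquad s''=s+\frac d4-\frac d{2p'}.\tag{6}$$

Note that $0<s'\le s''\le s$ and $s''>d/4$. The following is Theorem 1 of Abramovich et al. (2009), with the same range of parameters.

**Theorem 1** *In the model (1)–(3), let $\theta$ be known and satisfy (5). The minimax rate of testing the hypotheses (4) is*

$$\rho_n=n^{-\frac{2s''}{4s''+d}}.\tag{7}$$

### 2.2 Besov balls and piecewise polynomials

Fix an integer $r>s$. For a function $h$ on $[0,1]^d$, let $\omega(h,t)_p=\sup_{|\mathbf v|\le t}\|\Delta^r_{\mathbf v}h\|_p$. Here $\Delta_{\mathbf v}^r$ is the $r$th difference with step $\mathbf v$, and the norm is taken over the points at which this difference is defined. The ball $B^s_{p,q}(M)$ consists of the functions with

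$$\|h\|_{B^s_{p,q}}=\|h\|_p+\big\|\big(2^{js}\omega(h,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}\le M.\tag{8}$$

Since $s>d/p$, each such function has a continuous version, which is the one sampled in (1). Passing to an equivalent norm, such as a wavelet norm, affects only constants. Periodic Besov balls are covered too: they are contained in balls of the form (8), and the functions in our lower bound obey the same estimates on the torus.

Let $\mathcal D_j$ be the partition of $[0,1)^d$ into $N_j=2^{jd}$ half-open dyadic cubes. Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each variable. We use Jackson's inequality in the following form (see Johnen and Scherer 1977; DeVore and Popov 1988). For continuous $h$, $1\le p\le\infty$ and $j\ge0$, there is a function $P_j$ that agrees on each cube of $\mathcal D_j$ with an element of $\mathcal P$ and satisfies

$$\|h-P_j\|_p\le C(r,d)\,\omega(h,2^{-j})_p.\tag{9}$$

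### 2.3 Residuals of cell means

For $0\le j\le J$, each cube $R\in\mathcal D_j$ contains $n/N_j$ design points. Let $\bar y_R$ be the mean of the observations in $R$. Likewise, let $\bar h_R$ be the mean of a function $h$ over the design points in $R$.

An array $w=(w_R)_{R\in\mathcal D_j}$ is a balanced $d$-way table. Write $R'\sim_lR$ if the two cubes have the same $l$th side. The residuals of the table after fitting main effects are

$$(\Pi_jw)_R=w_R-\sum_{l=1}^d\operatorname*{ave}_{R'\sim_lR}w_{R'}+(d-1)\operatorname*{ave}_{R'\in\mathcal D_j}w_{R'},\tag{10}$$

where ave denotes the arithmetic mean. The map $\Pi_j$ is the orthogonal projection whose kernel is the space of additive tables.

Define the scaled residuals $Z_R=\sigma^{-1}\sqrt{n/N_j}\,(\Pi_j\bar y)_R$. Then

$$Z_R=\zeta_R+(\Pi_j\xi)_R,\qquad \zeta_R=\sigma^{-1}\sqrt{n/N_j}\,(\Pi_j\bar f_0)_R,\qquad R\in\mathcal D_j,\tag{11}$$

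where the $\xi_R$, $R\in\mathcal D_j$, are independent standard normal variables. The additive part of $f$ cancels exactly. A standard normal variable has fourth moment 3, and its fourth power has variance 96, so we set

$$T_j=\frac1{\sqrt{96N_j}}\sum_{R\in\mathcal D_j}(Z_R^4-3).\tag{12}$$

## 3 Main results

### 3.1 A non-adaptive minimax test for additivity

For $t\ge1$, let

$$k(t)=\Big\lfloor\frac{2}{4s''+d}\log_2\big(nt^{-2/p'}\big)\Big\rfloor.\tag{13}$$

Since $s''>d/4$, we have $k(t)\le J$. With $k=k(1)$, define

$$\phi_n^*=\mathbf 1\Big\{\max_{k\le j\le J}\frac{T_j}{j-k+1}>\frac2{\sqrt\alpha}\Big\}.\tag{14}$$

**Theorem 2** *In the model (1)–(3), let $\theta$ satisfy (5) and let $\alpha\in(0,1)$. Then $\alpha(\phi_n^*)\le\alpha$ for every $n$. For each $\beta\in(0,1)$, there is $c>0$ such that $\beta(\phi_n^*,c\rho_n)\le\beta$ for all sufficiently large $n$, where $\rho_n$ is given by (7).*

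*Remark 1* The null distribution of the maximum in (14) involves no unknown quantities. Replacing $2/\sqrt\alpha$ by its exact $(1-\alpha)$-quantile can only increase the power, so Theorem 2 remains valid for that calibration.

*Remark 2* Theorems 2 and 3 of Abramovich et al. (2009) concern a particular wavelet statistic. We obtain their rates with a different statistic, and some change is necessary. Their Eq. (10) identifies the interactions with the span of the tensor wavelets that have at least two mother wavelet factors at a common level. For $d=2$, however, a product $\psi_{jk}(x_1)\psi_{j'k'}(x_2)$ of periodic wavelets with $j\ne j'$ satisfies (3) and is orthogonal to that span.

The problem persists after sampling. For Meyer wavelets, the frequencies present at one level differ by a factor of at most four. Hence, for large $n$, all the discrete coefficients entering their statistic vanish on $\cos(2\pi x_1)\cos(16\pi x_2)$, and the power against any multiple of this interaction equals the size.

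### 3.2 An adaptive test for additivity

When $\theta$ is unknown, we use

$$\phi_n^a=\mathbf 1\Big\{\max_{\sqrt J\le j\le J}T_j>\sqrt{2\ln\ln n}\Big\}.\tag{15}$$

This test requires no bounds on $\theta$. To state its performance, fix positive numbers $s_{\max}$, $M_{\max}$ and $\delta$, and take $r>s_{\max}$ in (8). Let $\mathcal T_\delta$ be the set of all $\theta$ satisfying (5) with $s\le s_{\max}$, $M\le M_{\max}$ and $s-d/p\ge\delta$.

**Theorem 3** *In the model (1)–(3), put*

$$\rho_n^a=n^{-\frac{2s''}{4s''+d}}(\ln\ln n)^{\frac{s'}{4s''+d}}.$$

*Then $\alpha(\phi_n^a)\to0$, and there is $c=c(d,r,\delta,M_{\max},\sigma)$ such that*

$$\sup_{\theta\in\mathcal T_\delta}\beta(\phi_n^a,c\rho_n^a)\to0.$$

*In particular, $\phi_n^a$ attains the rate $\rho_n^a$ at every fixed $\theta$ satisfying (5).*

*Remark 3* Abramovich et al. (2009) state the uniform bound with only $s>d/p$ in place of $s-d/p\ge\delta$. In general no test has that property, as the following example with $p=2$, $q=\infty$ and $s_{\max}>d/2$ shows.

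Let $\chi(\mathbf x)=\prod_l\chi_1(x_l)$, where $\chi_1\in C_c^\infty(-1,1)$, $\chi_1(0)=1$ and $\int\chi_1=0$. Put $\chi^{(L)}=L^{-1}\sum_{i=L+1}^{2L}\chi(2^i\,\cdot)$. The bound $\omega(\chi(2^i\,\cdot),2^{-j})_2\le C2^{-id/2}\min(1,2^{(i-j)r})$ shows that the translates of $\chi^{(L)}$ have $B^{d/2}_{2,\infty}$-norm $O(1/L)$. Fix a nonzero $f_*\in C_c^\infty((0,1)^d)$ that satisfies (3) and has $B^{d/2}_{2,\infty}$-norm less than $M$. For any $n$, if $L$ is large enough, the function

$$f_0=f_*-\sum_{i=1}^nf_*(\mathbf x_i)\chi^{(L)}(\cdot-\mathbf x_i)$$

satisfies (3), vanishes on the design, and has $\|f_0\|_2\ge\|f_*\|_2/2$ and $B^{d/2}_{2,\infty}$-norm less than $M$. Being smooth, it lies in $B^s_{2,\infty}(M)$ for all $s$ sufficiently close to $d/2$. It gives the data the same distribution as $f_0\equiv0$.

## 4 Concluding remarks

For Gaussian regression on a dyadic grid, sums of fourth powers of residuals attain the minimax rate of testing for additivity throughout the range (5). The reason that fourth powers suffice for $p<2$ is visible in the proof of Lemma 3. From one level to the next, the bound on the number of cubes requiring subdivision shrinks by the factor $2^{ps'}$, while the null fluctuation of the sum grows by $2^{d/2}$. The condition $s>d/p$ makes the first factor the larger one.

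We have not addressed irregular designs, an unknown noise level, finite sample power, or the necessity of the $\ln\ln n$ factor in Theorem 3.

## Appendix

Dividing the data by $\sigma$, we may assume that $\sigma=1$. The letter $C$ stands for positive constants that may change from line to line. They depend only on $d$, $r$, an upper bound for $M$, and a positive lower bound $\delta$ for $s-d/p$. In the proof of Theorem 1 they may also depend on $s$.

Put

$$B_j=\big(\sqrt n\,2^{-js'}\big)^{p'},\qquad \rho_n(t)=\rho_n\,t^{\frac{2s'}{4s''+d}}.$$

By (6), $4s''+d=4s'+2d/p'$. Hence the number inside the brackets in (13) is the real solution $j$ of $B_j=t2^{jd/2}$, and at this solution both sides equal $n\rho_n^2(t)$. Rounding down gives, for $k=k(t)$,

$$2^{-d/2}n\rho_n^2(t)\le t\sqrt{N_k}\le B_k\le Cn\rho_n^2(t).\tag{16}$$

### Proof of Theorem 1

Part (ii) of Definition 1 follows from Theorem 2, which is proved below. For part (i), we take the additive part of $f$ to be zero and choose $f_0$ at random.

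Let $\psi(\mathbf x)=\prod_l\psi_1(x_l)$, where $\psi_1\in C_c^\infty(0,1)$ is nonzero, $|\psi_1|\le1$ and $\int\psi_1=0$. Put $k=k(1)$ and $N=N_k$. For $Q\in\mathcal D_k$ with lower corner $\mathbf x_Q$, let $\psi_Q(\mathbf x)=\psi(2^k(\mathbf x-\mathbf x_Q))$. Each $\psi_Q$ satisfies (3), because $d\ge2$.

Let $K=N$ if $p\ge2$, and let $K$ be the power of two in $(\sqrt N/2,\sqrt N]$ if $p<2$. Divide $\mathcal D_k$ into $K$ groups of equal size. Draw a cube $Q_i$ uniformly from the $i$th group and a uniform sign $\eta_i$, all independently. For $0<\tau\le1/2$, set

$$f_0=\lambda\sqrt{N/n}\,\sum_{i=1}^K\eta_i\psi_{Q_i},\qquad \lambda^2=\tau^2\sqrt N/K.$$

For both choices of $K$, we have $\lambda\le1$ and $K\lambda^{p'}\le2\tau^{p'}\sqrt N$.

The summands have disjoint supports, so (16) gives

$$\|f_0\|_2^2=\|\psi\|_2^2\,\tau^2\sqrt N/n\ge2^{-d/2}\|\psi\|_2^2\,\tau^2\rho_n^2.$$

For the same reason, each partial derivative of $f_0$ of order $i\le r$ has $L^p$-norm at most $C2^{ki}\Lambda$, where $\Lambda=\lambda\sqrt{N/n}\,(K/N)^{1/p'}$. Therefore $\omega(f_0,2^{-j})_p\le C\Lambda\min(1,2^{(k-j)r})$, and (8) and (16) yield

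$$\|f_0\|_{B^s_{p,q}}\le C\Lambda2^{ks}=C\big(K\lambda^{p'}/B_k\big)^{1/p'}\le C\tau.$$

Given $\rho_n'=o(\rho_n)$, take $\tau=2^{d/4}\rho_n'/(\|\psi\|_2\rho_n)$. Then $\tau\to0$, and for large $n$ every realization of $f_0$ belongs to $\mathcal F(\rho_n')$.

Let $L$ be the likelihood ratio of the resulting mixture with respect to pure noise. The number $\gamma=\lambda^2(N/n)\sum_{i=1}^n\psi_Q(\mathbf x_i)^2$ does not depend on $Q$, and $\gamma\le\lambda^2\le1$. Let $\tilde f_0$ be an independent copy of $f_0$. In each group, the two copies select the same cube with probability $K/N$. Using $\cosh\gamma-1\le\gamma^2$, we get

$$\mathbb E_0L^2=\mathbb E\exp\Big\{\sum_{i=1}^nf_0(\mathbf x_i)\tilde f_0(\mathbf x_i)\Big\}=\Big(1+\frac KN(\cosh\gamma-1)\Big)^K\le e^{K^2\lambda^4/N}=e^{\tau^4}.$$

Every test therefore satisfies

$$\alpha(\phi)+\beta(\phi,\rho_n')\ge1-\tfrac12\mathbb E_0|L-1|\ge1-\tfrac12\big(e^{\tau^4}-1\big)^{1/2}\to1.$$

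A constant test has total error 1, so part (i) follows. □

### Proofs of Theorems 2 and 3

We measure the signal at level $j$ by

$$m_j=\sum_{R\in\mathcal D_j}(\zeta_R^2+\zeta_R^4).$$

Lemma 1 shows that $T_j$ detects a large value of $m_j$. Lemmas 2 and 3 show that some $m_j$ is large under the alternative.

We use two classical inequalities:

- The Gaussian Poincaré inequality: $\operatorname{Var}F(\xi)\le\mathbb E|\nabla F(\xi)|^2$ for a polynomial $F$ and a standard normal vector $\xi$ (Boucheron et al. 2013, Theorem 3.20).
- The Berry–Esseen theorem: for independent, identically distributed $X_i$ with mean 0 and variance 1, the distribution function of $N^{-1/2}\sum_{i\le N}X_i$ differs from the standard normal one, $\Phi$, by at most $3\mathbb E|X_1|^3/\sqrt N$ (Feller 1971, Sect. XVI.5).

**Lemma 1** *Let $0\le j\le J$, $u\ge1$ and $C_0=20+12d$.*

(i) *Under $H_0$, $\ \mathbb P(T_j>u)\le\min\{2u^{-2},\ 2\Phi(-u)+CN_j^{-1/2}\}$.*

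(ii) *If $N_j\ge4d^2$ and $m_j\ge C_0u\sqrt{N_j}$, then $\mathbb P(T_j\le u)\le Cu^{-1/2}$.*

*Proof of Lemma 1* We drop the index $j$, and write $U=\Pi\xi$ and $V=\xi-U$.

(i) The vectors $U$ and $V$ are independent centered Gaussian vectors, so $U+V$ and $U-V$ are both standard normal. Their midpoint is $U$, so at least one of them has $\ell_4$-norm no smaller than that of $U$. Under $H_0$ we have $Z=U$, and hence

$$\mathbb P(T>u)\le2\,\mathbb P\Big(\sum_R(\xi_R^4-3)>u\sqrt{96N}\Big).$$

Chebyshev's inequality gives the first bound, and the Berry–Esseen theorem gives the second.

(ii) By symmetry, the $U_R$ have a common variance $\nu\le1$. The kernel of $\Pi$ has dimension at most $d2^j\le d\sqrt N$. Taking traces gives $N(1-\nu)\le d\sqrt N$, and so $\nu\ge1/2$. For $S=\sum_RZ_R^4$, it follows that

$$\mathbb ES-3N=\sum_R(\zeta_R^4+6\nu\zeta_R^2)-3N(1-\nu^2)\ge m-6d\sqrt N.$$

The gradient of $S$ with respect to $\xi$ is $4\Pi(Z_R^3)_R$, and $\Pi$ is a contraction. The Poincaré inequality thus gives

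$$\operatorname{Var}S\le16\sum_R\mathbb EZ_R^6\le C\Big(\sum_R\zeta_R^6+N\Big)\le C(m^{3/2}+N).$$

If $T\le u$, then $S-3N\le10u\sqrt N$, and hence $\mathbb ES-S\ge m/2$. By Chebyshev's inequality, this event has probability at most $C(m^{-1/2}+N/m^2)\le Cu^{-1/2}$. □

For a cube $Q$, let $e_Q(h)=\min_{P\in\mathcal P}\sup_Q|h-P|$. The use of the uniform norm is what allows us to pass between functions and their sampled values.

**Lemma 2** *Let $f_0\in B^s_{p,q}(M)$ satisfy (3). There is a continuous function $g$ with $\|g\|_2\ge\|f_0\|_2$ such that, for $0\le j\le J$,*

$$\zeta_R=\sqrt{n/N_j}\;\bar g_R,\qquad R\in\mathcal D_j,\tag{17}$$

*and the numbers $a_Q=\sqrt{n/N_j}\;e_Q(g)$, $Q\in\mathcal D_j$, satisfy*

$$\sum_{Q\in\mathcal D_j}a_Q^{p'}\le CB_j.\tag{18}$$

*Proof of Lemma 2* For $x_l\in[0,1]$, let $g_l(x_l)$ be the average of $f_0$ as the other $d-1$ coordinates run through their grid values. Put

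$$g(\mathbf x)=f_0(\mathbf x)-\sum_{l=1}^dg_l(x_l)+\frac{d-1}n\sum_{i=1}^nf_0(\mathbf x_i).$$

The difference $g-f_0$ is additive, hence orthogonal to $f_0$, and so $\|g\|_2\ge\|f_0\|_2$. Averaging $g$ over the design points in $R$ and comparing with (10) gives (17).

For an array on $\mathcal D_j$, write $|w|_p=(\operatorname{ave}_Q|w_Q|^p)^{1/p}$, interpreted as the maximum when $p=\infty$. Let $P_i$ be the approximations to $f_0$ given by (9), and put $H_i=P_{i+1}-P_i$. Then $\|H_i\|_p\le C2^{-is}$. All norms on $\mathcal P$ are equivalent, so scaling to the cubes of $\mathcal D_{i+1}$ gives

$$\sup_Q|H_i|\le C2^{id/p}\|H_i\|_{L^p(Q)},\qquad Q\in\mathcal D_j,\quad i\ge j.$$

On $Q$, the continuous function $f_0-P_j$ equals $\sum_{i\ge j}H_i$ almost everywhere. Thus $e_Q(f_0)\le\sum_{i\ge j}\sup_Q|H_i|$, and the triangle inequality yields

$$|e(f_0)|_p\le C\sum_{i\ge j}2^{(i-j)d/p}2^{-is}\le C2^{-js}.$$

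On $Q$, the average defining $g_l$ uses equally many points from each cube $Q'\sim_lQ$. If $f_0$ is replaced on each $Q'$ by its best approximation from $\mathcal P$, this average becomes a polynomial in $x_l$ of degree less than $r$. Hence $e_Q(g_l)\le\operatorname{ave}_{Q'\sim_lQ}e_{Q'}(f_0)$, and Jensen's inequality gives $|e(g_l)|_p\le|e(f_0)|_p$. Therefore

$$|e(g)|_{p'}\le|e(g)|_p\le(d+1)|e(f_0)|_p\le C2^{-js}.$$

The left side of (18) is thus at most $C(n/N_j)^{p'/2}N_j2^{-jsp'}=CB_j$. □

**Lemma 3** *There is $k_0$, depending only on the same quantities as $C$, with the following property. Let $f_0\in B^s_{p,q}(M)$ satisfy (3), and let $k_0\le k\le J$ and $t\ge1$. If*

$$m_j\le t\,(j-k+1)\sqrt{N_j}\qquad\text{for all }k\le j\le J,\tag{19}$$

*then $n\|f_0\|_2^2\le C\big(B_k+t\sqrt{N_k}\big)$.*

*Proof of Lemma 3* It suffices to bound $n\|g\|_2^2$, with $g$ as in Lemma 2.

On the unit cube, $\sup|\nabla P|\le C(r,d)\sup|P|$ for $P\in\mathcal P$. By scaling, there is an integer $\kappa=\kappa(r,d)$ such that, whenever $R\in\mathcal D_j$ lies in $Q\in\mathcal D_{j-\kappa}$, every $P\in\mathcal P$ oscillates on $R$ by at most $\frac12\sup_Q|P|$. For $\kappa\le j\le J$, this implies $\sup_Q|P|\le2\max_R|\bar P_R|$, where $R$ ranges over the cubes of $\mathcal D_j$ inside $Q$. Taking $P$ to be the best approximation to $g$ on $Q$, we obtain

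$$\sup_Q|g|\le3e_Q(g)+2\max_R|\bar g_R|.$$

Put $b_Q=\max_R|\zeta_R|$. By (17) and the definition of $m_j$,

$$n\int_Qg^2\le C(a_Q^2+b_Q^2),\qquad \sum_{Q\in\mathcal D_{j-\kappa}}(b_Q^2+b_Q^4)\le m_j.\tag{20}$$

We take $k_0\ge\kappa$, and note that $B_{j-\kappa}\le B_{j-\kappa-1}\le CB_j$.

If $p\ge2$, sum the first inequality in (20) over $\mathcal D_{k-\kappa}$. By (18), this gives $n\|g\|_2^2\le C(B_k+m_k)$, which proves the claim.

Now let $p<2$. Start with $\mathcal D_{k-\kappa}$, and repeatedly replace every cube having $a_Q>1$ by its $2^d$ children. At level $J-\kappa$, (18) gives $a_Q\le CB_J^{1/p}\le C2^{-J\delta}\le1$, provided that $k_0$ is large enough. The process therefore ends by that level. For $k\le j\le J$, let $\mathcal L_j$ be the set of cubes of level $j-\kappa$ in the final partition.

Each cube in $\mathcal L_j$ has $a_Q\le1$, and if $j>k$, its parent $Q'$ has $a_{Q'}>1$. Two applications of (18) give

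$$\sum_{Q\in\mathcal L_j}a_Q^2\le\sum_{Q\in\mathcal L_j}a_Q^p\le CB_j\quad(j\ge k),\qquad \#\mathcal L_j\le2^d\!\!\sum_{Q'\in\mathcal D_{j-\kappa-1}}\!\!a_{Q'}^p\le CB_j\quad(j>k).$$

For $j>k$, the Cauchy–Schwarz inequality then yields $\sum_{Q\in\mathcal L_j}b_Q^2\le C\sqrt{B_jm_j}$. Summing (20) over the partition, we find

$$n\|g\|_2^2\le C\Big(m_k+\sum_{j=k}^JB_j+\sum_{j=k+1}^J\sqrt{B_jm_j}\Big).\tag{21}$$

Finally, $ps'=p(s-d/p)+pd/2\ge\delta+d/2$. Together with (19), this shows that

$$B_{k+i}\le2^{-i(\delta+d/2)}B_k,\qquad B_{k+i}\,m_{k+i}\le(i+1)2^{-i\delta}\,B_k\,t\sqrt{N_k}.$$

Since $\sum_i\sqrt{i+1}\,2^{-i\delta/2}<\infty$, the right side of (21) is at most $C(B_k+t\sqrt{N_k})$. □

*Proof of Theorem 2* By Lemma 1(i) and the union bound,

$$\alpha(\phi_n^*)\le\sum_{i\ge1}\frac{\alpha}{2i^2}<\alpha.$$

Choose $t\ge2/\sqrt\alpha$ so large that the bound $Ct^{-1/2}$ of Lemma 1(ii) is at most $\beta$. For large $n$, the level $k=k(1)$ satisfies $k\ge k_0$ and $N_k\ge4d^2$. If (19) holds with $C_0t$ in place of $t$, then Lemma 3 and (16) give $\|f_0\|_2^2\le Ct\rho_n^2$. Take $c^2$ larger than this $Ct$. Then every $f_0\in\mathcal F(c\rho_n)$ has a level $j$, $k\le j\le J$, with $m_j>C_0t(j-k+1)\sqrt{N_j}$. Lemma 1(ii) gives

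$$\mathbb P_f(\phi_n^*=0)\le\mathbb P_f\big(T_j\le t(j-k+1)\big)\le\beta.$$

This proves Theorem 2, and with it the remaining part of Theorem 1. □

*Proof of Theorem 3* Put $t_n=\sqrt{2\ln\ln n}$. We have $J\le\ln n$ and $\Phi(-t_n)\le e^{-t_n^2/2}/t_n$, so Lemma 1(i) gives

$$\alpha(\phi_n^a)\le2J\Phi(-t_n)+C\sum_{j\ge\sqrt J}2^{-jd/2}\le\frac2{t_n}+C2^{-\sqrt J}\to0.$$

Let $k=k(t_n)$. For every $\theta\in\mathcal T_\delta$ and large $n$,

$$k\ge\frac2{4r+d}\log_2(n/t_n^2)-1.$$

Hence $k\ge\max(k_0,\sqrt J)$ and $N_k\ge4d^2$ once $n$ is large, uniformly in $\theta$. If $m_j\le C_0t_n\sqrt{N_j}$ for all $k\le j\le J$, then Lemma 3 and (16) give $\|f_0\|_2\le C\rho_n(t_n)\le2C\rho_n^a$. Take $c>2C$. Then every $f_0\in\mathcal F(c\rho_n^a)$ has a level $j$, $k\le j\le J$, with $m_j>C_0t_n\sqrt{N_j}$. By Lemma 1(ii),

$$\sup_{\theta\in\mathcal T_\delta}\beta(\phi_n^a,c\rho_n^a)\le Ct_n^{-1/2}\to0.\qquad\square$$
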